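# The Global Cost of Solving Sparse Bi-Lipschitz Systems by Trust-Region Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the work needed to approximate the zero of a square system $F(x)=0$ from an arbitrary starting point. Each equation has at most $d$ variables, each variable occurs in at most $d$ equations, and $F$ is bi-Lipschitz on $\mathbb R^n$ with known constants and condition number $\kappa$. The known global bounds for Newton-type methods grow linearly with a Lipschitz constant of the Jacobian. For fixed $d$ we remove that constant.

First, suppose that the gradients of the equations satisfy a scale-invariant bound $V$ on their variation, as piecewise linear and semialgebraic equations do. Then a randomized trust-region algorithm reduces the residual by a factor $\varepsilon$ after an expected $\mathrm{poly}(n,\kappa,V)\log(1/\varepsilon)$ inexactly solved sparse linear programs. Here $\kappa$ may be measured in any normalized absolute norms.

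Second, if $\kappa$ is measured in the $\ell_1$ or $\ell_\infty$ norm, a deterministic algorithm needs $C(d,\kappa)\,n\log(1/\varepsilon)$ operations, with no further assumption on the gradients. This is optimal in $n$ and $\varepsilon$ among deterministic algorithms. The constant is doubly exponential in $\kappa\log\kappa$.

Third, for rational equations of bounded degree and fixed $d,\kappa$, the bi-Lipschitz hypothesis can be verified up to a factor of two in $O(n)$ operations in these two norms. In every other $\ell_p$ norm the same task is NP-hard for suitable fixed $d,\kappa$.

**Key Words:** Nonlinear systems, trust region, sparsity, polyhedral norms, sequential linear programming, global convergence, complexity.

**1. Introduction.** This paper is about the cost of solving

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1.1}$$

when $n$ is large, the system is sparse, and no good starting point is known.

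Duff, Nocedal and Reid (1987)[6] attacked sparse systems by linear programming. El Hallabi and Tapia (1993)[8] developed a trust-region theory in arbitrary norms, based on the subproblem

$$\text{minimize }\ \|F(x_k)+F'(x_k)s\|_a\quad\text{subject to }\ \|s\|_b\le\delta_k. \tag{1.2}$$

El Hallabi [7] showed that (1.2) need only be solved within a tolerance. He recommended polyhedral norms, for which (1.2) is a linear program as sparse as the Jacobian. His theory gives stationary accumulation points and a fast local rate. It does not bound the work done before the local rate sets in, and its proofs do not use sparsity. We ask whether sparsity shortens this global phase.

We work under the classical hypothesis for global solvability:

$$\|x-z\|_b\le\|F(x)-F(z)\|_a\le\kappa\|x-z\|_b\qquad\text{for all }x,z\in\mathbb R^n. \tag{H}$$

The constant 1 on the left is obtained by scaling $F$. For continuously differentiable $F$, Hadamard's theorem (Ortega and Rheinboldt (1970)[16, 5.3.10]) shows that (H) is equivalent to $\|F'(x)\|\le\kappa$ and $\|F'(x)^{-1}\|\le1$ for all $x$.

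If $F'$ also has Lipschitz constant $L$, then $O(L\|F(x_0)\|_a)$ steps reach the region of quadratic convergence. See Nesterov (2007)[15] and, for arbitrary norms, Polyak and Tremba (2017)[18]. Yudin and Gasnikov (2026)[24] give lower bounds for the global phase of methods of Gauss–Newton type. However, $L$ is huge when the equations contain sharp transitions, and infinite when they contain kinks. For piecewise linear systems, the method of Katzenelson (1965)[12] and Fujisawa and Kuh (1972)[10] is finite, but its general bound is the number of linear regions, which can be exponential in $n$.

Smoothing $F$ need not preserve (H), because the convex hull of the Jacobians may contain singular matrices. For example, the Jacobians of the planar bi-Lipschitz map $z\mapsto ze^{i\ln|z|}$ at $z$ and $e^\pi z$ are negatives of each other.

For sparse systems we obtain bounds in which $L$ does not appear. Let $d$ bound the number of variables per equation and of equations per variable.

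* With the variation bound $V$ of Definition 2.2, an expected $O(n^2V^2\kappa^{3d^3}\ln^4(2n\kappa V)\log(1/\varepsilon))$ linear programs suffice in the max-norm. A polynomial bound follows in all normalized absolute norms (Theorem 5.1 and Corollary 5.1).
* Under (H) alone, in the $\ell_1$ or $\ell_\infty$ norm, $C(d,\kappa)\,n\log(1/\varepsilon)$ operations suffice (Theorems 6.1 and 6.2).
* Unless P = NP, these two polyhedral norms are the only $\ell_p$ norms in which (H) can be approximately verified in polynomial time for rational equations of bounded degree, for all fixed $d$ and $\kappa$ (Theorems 7.1 and 7.2).

We borrow several ideas. Random paths are used to avoid bad regions by Beltrán and Pardo (2009)[3] and by Kelner and Spielman (2006)[13]. Exponential decay of sparse inverses goes back to Combes and Thomas (1973)[4] and Demko, Moss and Smith (1984)[5]. The closest nonlinear results that we know are those of Sun (2014)[22], for strictly monotone maps, and Shin, Anitescu and Zavala (2022)[20], near a regular solution. Combining decay with exhaustive local computation is familiar from counting algorithms (Weitz (2006)[23]). The special role of $p=1,\infty$ has a linear precedent in Špakula and Zhang (2020)[21].

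Section 2 fixes the setting, and Section 3 describes the randomized algorithm. In Section 4 we prove the property of sparse systems on which it rests, and in Section 5 we bound its cost. Section 6 contains the linear-time algorithms. Section 7 treats the verification of (H), and Section 8 gives a summary and the limitations of the results.

**2. Sparse Bi-Lipschitz Systems.** In this section we state our assumptions and collect two preliminary facts.

DEFINITION 2.1. The system is *$d$-sparse* if each $F_i$ depends only on the variables in a known set $S_i$, where $|S_i|\le d$ and each index lies in at most $d$ of these sets. Its *graph* is the bipartite graph joining equation $i$ to the variables in $S_i$.

Throughout, $F$ is $d$-sparse, $d\ge2$, $\kappa\ge2$ and $0<\varepsilon\le1/2$. At most $d^{R+1}$ nodes lie within distance $R$ of a given node. Unless otherwise stated, $C$ and $c$ are positive constants depending only on $d$. An *operation* is a real arithmetic operation, a comparison, or an evaluation of one $F_i$.

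A norm is *absolute* if it is invariant under sign changes of the coordinates. It is *normalized* if the coordinate vectors have norm one. Such a norm lies between $\|\cdot\|_\infty$ and $\|\cdot\|_1$. We write (H$_p$) for (H) with both norms equal to $\ell_p$.

Under (H), $F$ is injective and has closed range, so it is onto by invariance of domain. We write $G=F^{-1}$ and $x_*=G(0)$. The maps $F$ and $G$ preserve null sets and are differentiable almost everywhere, with $\|F'(x)\|\le\kappa$ and $\|F'(x)^{-1}\|\le1$. Conversely, a bound on $F'$ or $G'$ that holds almost everywhere, in any pair of norms, is a Lipschitz bound in those norms.

The next condition is used only in Sections 3 and 5. We regard $F_i$ as a function on $\mathbb R^{d_i}$, where $d_i=|S_i|$. All cubes have sides parallel to the axes.

DEFINITION 2.2. The system has *variation at most $V$*, where $V\ge1$, if each distributional Hessian $D^2F_i$ is a measure and

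$$|D^2F_i|(Q):=\sum_{j,l}|\partial_j\partial_lF_i|(Q)\le V a^{d_i-1}$$

for every cube $Q\subset\mathbb R^{d_i}$ of side $a$.

REMARK 2.1. This condition limits how often the gradients oscillate, and places no limit on how quickly they change. Suppose that each first partial derivative is bounded by $\kappa$ and has at most $D$ monotone pieces on almost every line parallel to an axis. Integrating over such lines gives $V\le4d^2\kappa D$. This covers piecewise linear, rational and, more generally, semialgebraic equations of bounded description. If each $F_i$ is a difference of two convex functions that are $\kappa$-Lipschitz in the max-norm, then $V\le4d^2\kappa$.

We call equation $i$ *$(\eta,\rho)$-flat at $z$* if $F_i$ is within $\eta\rho$ of some affine function on the cube of radius $\rho$ about $z$.

LEMMA 2.1. *Assume (H$_\infty$) and variation at most $V$. Let $Q\subset\mathbb R^{d_i}$ be a cube of side $a$, and let $0<\rho\le a$ and $0<\eta\le1$. The fraction of $Q$ at which equation $i$ is not $(\eta,\rho)$-flat is at most $CV\kappa^d\eta^{-d-1}\rho/a$.*

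*Proof.* Let $P_z$ be the cube of radius $\rho$ about $z$. Let $\ell$ be the affine function with the same mean and the same mean gradient as $F_i$ on $P_z$. Two applications of the Poincaré inequality for functions of bounded variation (Ambrosio, Fusco and Pallara (2000)[2, Chapter 3]) give

$$\int_{P_z}|F_i-\ell|\le C\rho^2|D^2F_i|(P_z).$$

If the equation is not flat at $z$, then $|F_i-\ell|>\eta\rho$ somewhere in $P_z$. Since $F_i-\ell$ is $2\kappa$-Lipschitz, its modulus exceeds $\eta\rho/2$ on a subcube of side $\eta\rho/(4\kappa)$. Therefore

$$|D^2F_i|(P_z)\ge c\,\eta\,(\eta/\kappa)^{d_i}\rho^{d_i-1}.$$

On the other hand, Fubini's theorem gives $\int_Q|D^2F_i|(P_z)\,dz\le(2\rho)^{d_i}V(3a)^{d_i-1}$. Markov's inequality completes the proof. □

**3. The Random Path Trust-Region Algorithm (RPTRA).** In this section we describe an algorithm that follows the preimage of a random segment. Its linear models are difference quotients taken at the scale of the trust region. An equation for which such a model is inaccurate is kept in nonlinear form, and its variables are restricted to a grid.

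In Sections 3 to 5, $\|\cdot\|$ is the max-norm. For a sufficiently small constant $c_0=c_0(d)>0$, set

$$\Lambda=\ln(8n),\qquad A=n^2V^2\kappa^{2d^2+2d+2}\Lambda^2,\qquad \gamma=\frac{c_0}{A\ln A},$$

$$N=\left\lceil\frac{(d+2)\ln(1/\gamma)}{\ln(1+\gamma)}\right\rceil,\qquad t_k=(1+\gamma)^{k-N},\qquad M=\lceil16(d+1)\kappa\rceil .$$

Thus $t_0\le\gamma^{d+2}$ and $t_N=1$. The *grid* of radius $\delta$ is $\{l\delta/M: l=-M,\dots,M\}$. The algorithm repeats the following cycle, with fresh random choices each time.

**One cycle of RPTRA.** Let $\bar x$ be the current point, and suppose $r=\|F(\bar x)\|>0$.

STEP 1. Draw $x_0$ uniformly from the cube of radius $r/\kappa$ about $\bar x$. Independently draw $\xi\in\mathbb R^n$ with density $2^{-n}e^{-\|\xi\|_1}$. If $\|\xi\|>\Lambda$, abandon the cycle. Otherwise set

$$u_k=(1-t_k)F(x_0)+t_k\frac{r}{4\Lambda}\,\xi\qquad(0\le k\le N),$$

$$\delta_0=4t_0r,\quad \epsilon_0=\frac{\gamma\delta_0}{12},\qquad \delta_k=4\gamma t_kr,\quad \epsilon_k=\frac{\delta_k}{16}\quad(k\ge1),$$

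and start with $k=0$.

STEP 2. For each equation form the model

$$\ell_i(s)=F_i(x_k)+\sum_{j\in S_i}\frac{F_i(x_k+\delta_ke_j)-F_i(x_k)}{\delta_k}\,s_j .$$

If $k\ge1$, call equation $i$ *bent* when $|F_i(x_k+s)-\ell_i(s)|>\delta_k/32$ for some $s$ with coordinates on the grid of radius $\delta_k$. If $k=0$, no equation is called bent. If two bent equations have no variable in common, abandon the cycle.

STEP 3. Put $m_i(s)=F_i(x_k+s)$ for bent equations and $m_i(s)=\ell_i(s)$ for the others. Find a feasible $s_k$ whose value is within $\epsilon_k$ of the minimum in

$$\begin{aligned}&\text{minimize }\ \|m(s)-u_k\|\\ &\text{subject to }\ \|s\|\le\delta_k,\ \text{ with } s_j \text{ on the grid if } j \text{ occurs in a bent equation.}\end{aligned}\tag{3.1}$$

STEP 4. Set $x_{k+1}=x_k+s_k$. Abandon the cycle unless

$$\|F(x_{k+1})-u_k\|\le\gamma t_kr. \tag{3.2}$$

If $k<N$, increase $k$ by one and go to STEP 2. Otherwise replace $\bar x$ by $x_{N+1}$.

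An abandoned cycle leaves $\bar x$ unchanged.

REMARK 3.1. In STEP 3 any two bent equations share a variable. Hence there are at most $d^2$ of them, and they contain at most $d^3$ variables. Problem (3.1) therefore splits into at most $(2M+1)^{d^3}$ linear programs, each with $O(n)$ variables and $O(dn)$ nonzeros. If no equation is bent, it is a single linear program of the form (1.2).

**4. A Fundamental Property of Sparse Systems.** In this section we show that noise in the right-hand side spreads out every small group of components of the solution. The estimate does not depend on $n$ or on any smoothness of $F$. The reason is that changing a few variables changes only a few rows of the Jacobian.

THEOREM 4.1. *Assume (H$_\infty$). Let $X=G(b+\sigma\xi)$, where $b\in\mathbb R^n$, $\sigma>0$, and $\xi$ has density $2^{-n}e^{-\|\xi\|_1}$. Let $S$ be a set of variables. Suppose that a measurable set $E\subset\mathbb R^S$ occupies at most a fraction $q$ of every cube of side $\sigma/\kappa$. Then*

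$$\Pr(X_S\in E)\le(e\kappa)^{d|S|}\,q .$$

*Proof.* By the change of variables formula for bi-Lipschitz maps, $X$ has density

$$p(x)=|\det F'(x)|\,(2\sigma)^{-n}\exp(-\|F(x)-b\|_1/\sigma).$$

Let $x$ and $z$ be points of differentiability that agree outside $S$ and satisfy $\|x-z\|\le\sigma/\kappa$. At most $d|S|$ equations contain a variable of $S$. Consequently $\|F(x)-F(z)\|_1\le d|S|\sigma$, and $F'(x)-F'(z)$ has rank at most $d|S|$.

It follows that

$$F'(z)^{-1}F'(x)=I+F'(z)^{-1}\big(F'(x)-F'(z)\big)$$

has at most $d|S|$ eigenvalues different from 1, counted with multiplicity. This matrix has norm at most $\kappa$, so each eigenvalue has modulus at most $\kappa$. Hence $|\det F'(x)|\le\kappa^{d|S|}|\det F'(z)|$, and

$$p(x)\le(e\kappa)^{d|S|}p(z). \tag{4.1}$$

Partition $\mathbb R^S$ into cubes $Q$ of side $\sigma/\kappa$. For almost every value of the other variables, (4.1) gives $\int_{Q\cap E}p\,dx_S\le(e\kappa)^{d|S|}q\int_Qp\,dx_S$. Sum over $Q$ and integrate over the other variables. □

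**5. Global Convergence with Polynomial Cost.** The path will in general cross kinks, so we cannot expect all equations to be flat. At relative step length $\gamma$, however, two equations with disjoint variables fail to be flat together only with probability of order $\gamma^2$. This can be summed over the roughly $1/\gamma$ steps of a cycle.

Put $X_k=G(u_k)$, $\eta_0=\gamma/(24(d+1))$ and $\eta_1=1/(128(d+1))$. Let $E_0$ be the event that some equation is not $(\eta_0,\delta_0)$-flat at $x_0$. For $1\le k\le N$, let $E_k$ be the event that two equations with disjoint sets of variables both fail to be $(\eta_1,2\delta_k)$-flat at $X_k$. These events depend only on $x_0$ and $\xi$, and not on the computed steps.

PROPOSITION 5.1. *Assume (H$_\infty$). If $\|\xi\|\le\Lambda$ and none of $E_0,\dots,E_N$ occurs, then the cycle is completed. Every completed cycle ends with $\|F(x_{N+1})\|\le r/2$.*

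*Proof.* We begin with an observation about the models. Suppose that $F_i$ is within $\omega$ of an affine function on the trust region. The formula in STEP 2 reproduces affine functions, so

$$|F_i(x_k+s)-\ell_i(s)|\le(2d+2)\,\omega\qquad\text{for }\|s\|\le\delta_k. \tag{5.1}$$

Moreover $\|F(x_0)\|\le2r$, so the targets $u_k$ move with speed at most $3r$ with respect to $t_k$.

Let $k=0$. By (H$_\infty$), $\|X_0-x_0\|\le3t_0r\le\delta_0$, so the step to $X_0$ is feasible. By (5.1), the model error on the trust region is at most $(2d+2)\eta_0\delta_0=\epsilon_0$. The minimum in (3.1) is therefore at most $\epsilon_0$, and the value at $s_0$ is at most $2\epsilon_0$. Hence $\|F(x_1)-u_0\|\le3\epsilon_0=\gamma t_0r$, which is (3.2).

Now let $k\ge1$, and assume (3.2) for $k-1$. Then

$$\|X_k-x_k\|\le\|u_k-F(x_k)\|\le3r(t_k-t_{k-1})+\gamma t_{k-1}r=4\gamma t_{k-1}r\le\delta_k .$$

The trust region thus lies in the cube of radius $2\delta_k$ about $X_k$. By (5.1), an equation that is $(\eta_1,2\delta_k)$-flat at $X_k$ is not bent. Since $E_k$ does not occur, STEP 2 does not abandon the cycle.

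Every point of the trust region is within $\delta_k/(32(d+1)\kappa)$ of a grid point, and $F_i(x_k+\cdot)-\ell_i$ is $(d+1)\kappa$-Lipschitz. An equation that is not bent therefore has model error at most $\delta_k/16$ on the whole trust region. A bent equation has no model error.

In $X_k-x_k$, round to the grid those coordinates that occur in bent equations. This gives a feasible $s$ with $\|F(x_k+s)-u_k\|\le\delta_k/32$. The minimum in (3.1) is therefore at most $3\delta_k/32$, and the value at $s_k$ is at most $5\delta_k/32$. Consequently

$$\|F(x_{k+1})-u_k\|\le7\delta_k/32\le\gamma t_kr ,$$

and the cycle is completed by induction.

Finally, in any completed cycle $\|F(x_{N+1})\|\le\|u_N\|+\gamma r\le r/4+\gamma r\le r/2$. □

PROPOSITION 5.2. *Assume (H$_\infty$) and variation at most $V$. If $c_0(d)$ is sufficiently small, then from every $\bar x$ the cycle is completed with probability at least $1/2$.*

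*Proof.* First, $\Pr(\|\xi\|>\Lambda)\le ne^{-\Lambda}=1/8$.

Next apply Lemma 2.1 with $a=2r/\kappa$ and $\rho=\delta_0$. For small $c_0$ we have $\rho/a=2\kappa t_0\le1$. Since $t_0\le\gamma^{d+2}$,

$$\Pr(E_0)\le CnV\kappa^{d+1}\gamma^{-d-1}t_0\le CA\gamma .$$

Now fix $k\ge1$ and condition on $x_0$. Then $X_k$ has the form required by Theorem 4.1, with $\sigma=t_kr/(4\Lambda)$. Apply Lemma 2.1 with $a=\sigma/\kappa$ and $\rho=2\delta_k$. For small $c_0$ we have $\rho/a=32\kappa\Lambda\gamma\le1$. In every cube of side $a$, a given equation thus fails to be $(\eta_1,2\delta_k)$-flat on a fraction at most

$$q=CV\kappa^{d+1}\Lambda\gamma .$$

If $S_i\cap S_l=\emptyset$, the set on which equations $i$ and $l$ both fail is a Cartesian product. It occupies at most a fraction $q^2$ of every cube of side $a$ in $\mathbb R^{S_i\cup S_l}$. Theorem 4.1 and a sum over pairs give

$$\Pr(E_k)\le n^2(e\kappa)^{2d^2}q^2\le CA\gamma^2 .$$

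Since $N\le C\gamma^{-1}\ln(1/\gamma)$ and $\ln A>1$, we obtain

$$\sum_{k=0}^N\Pr(E_k)\le CA\gamma\ln(1/\gamma)\le Cc_0\big(2+\ln(1/c_0)\big).$$

For small $c_0$ this is at most $3/8$, and Proposition 5.1 applies. □

THEOREM 5.1. *Let $F$ be $d$-sparse, satisfy (H$_\infty$), and have variation at most $V$. From any starting point, the points $\bar x$ generated by RPTRA converge to $x_*$ almost surely. The expected number of linear programs solved before the residual is reduced by the factor $\varepsilon$ is at most*

$$C\,n^2V^2\kappa^{3d^3}\ln^4(2n\kappa V)\,\log(1/\varepsilon).$$

*The expected number of other operations and random draws is at most a constant times $n$ times this bound.*

*Proof.* By Propositions 5.1 and 5.2, each cycle halves the residual with conditional probability at least $1/2$, and no cycle increases it. This gives almost sure convergence, and an expected number of cycles at most $2\lceil\log_2(1/\varepsilon)\rceil$.

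A cycle has at most $N+1\le CA\ln^2A$ iterations. By Remark 3.1, each iteration solves at most $C\kappa^{d^3}$ linear programs and uses at most $Cn\kappa^{d^3}$ further operations. Finally, $\ln A\le C\ln(2n\kappa V)$ and $d^3+2d^2+2d+2\le3d^3$. □

COROLLARY 5.1. *Let $F$ be $d$-sparse, have variation at most $V$, and satisfy (H) in any two normalized absolute norms. For fixed $d$, an expected $\mathrm{poly}(n,\kappa,V)\log(1/\varepsilon)$ linear programs and operations reduce $\|F\|_a$ by the factor $\varepsilon$.*

*Proof.* We have $\|x-z\|_\infty\le n\|F(x)-F(z)\|_\infty$. Changing one variable by $t$ changes each $F_i$ by at most $\kappa|t|$. Hence $nF$ satisfies (H$_\infty$) with constant $nd\kappa$, and it has variation at most $nV$. Apply Theorem 5.1 with $\varepsilon/n$. □

**6. Linear Cost in Polyhedral Norms.** In this section we drop the assumption on variation and obtain a cost linear in $n$. We need a global nonlinear form of the weight argument of Combes and Thomas. Let $\theta=1+1/(4\kappa)$.

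LEMMA 6.1. *Assume (H) in two absolute norms. Let $\lambda$ be an integer-valued function on the nodes of the graph that changes by at most one along each edge. Let $\Omega$ multiply the coordinate of each node $\nu$ by $\theta^{\lambda(\nu)}$. Then $\|\Omega F'(x)^{-1}\Omega^{-1}\|\le2$ almost everywhere, and*

$$\|\Omega(x-z)\|_b\le2\|\Omega(F(x)-F(z))\|_a\qquad\text{for all }x,z. \tag{6.1}$$

*Proof.* Let $J=F'(x)$. Let $J_\pm$ retain the entries $J_{ij}$ with $\lambda(i)-\lambda(j)=\pm1$. If $(\tau_m)_{m\in\mathbb Z}$ are independent random signs, then $J_\pm$ is the expectation of $\mathrm{diag}(\tau_{\lambda(i)})\,J\,\mathrm{diag}(\tau_{\lambda(j)\pm1})$. Hence $\|J_\pm\|\le\kappa$. Therefore

$$\Omega J\Omega^{-1}-J=(\theta-1)J_++(\theta^{-1}-1)J_-$$

has norm at most $1/2$. Since $\|J^{-1}\|\le1$, the first assertion follows. It bounds the derivative of the Lipschitz map $\Omega G\Omega^{-1}$, and this gives (6.1). □

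Let $R$ be the least integer with $\theta^R\ge16\kappa$, so that $R=O(\kappa\log\kappa)$. From now on $x_0$ denotes the given starting point.

**Max-Norm Patch Algorithm.** Set $\delta_0=\|F(x_0)\|_\infty$. Given $x_k$ and $\delta_k>0$, proceed as follows.

STEP 1. For each variable $j$, consider the equations at distance less than $R$ from $j$. By enumeration, find a step $s^{(j)}$, supported on their variables, such that all these equations satisfy

$$|F_i(x_k+s^{(j)})|\le\delta_k/8 .$$

The entries of $s^{(j)}$ are multiples of $\delta_k/\lceil4\kappa\rceil$, and $\|s^{(j)}\|_\infty\le\delta_k$.

STEP 2. Set $(x_{k+1})_j=(x_k)_j+s^{(j)}_j$ for every $j$, and set $\delta_{k+1}=\delta_k/4$.

THEOREM 6.1. *Let $F$ be $d$-sparse and satisfy (H$_\infty$). From any $x_0$ the algorithm is well defined, and $\|x_k-x_*\|_\infty\le4^{-k}\|F(x_0)\|_\infty$. It reduces the residual by the factor $\varepsilon$ in $C(d,\kappa)\,n\log(1/\varepsilon)$ operations.*

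*Proof.* We show by induction that $\|x_k-x_*\|_\infty\le\delta_k$. For $k=0$ this follows from (H$_\infty$).

Assume it for $k$. Round $x_*-x_k$ on the variables of a patch, and set the other entries to zero. This gives an admissible step, so STEP 1 succeeds.

Let $z=x_k+s^{(j)}$, where $s^{(j)}$ is any admissible step. Then $\|F(z)\|_\infty\le\kappa\|z-x_*\|_\infty\le2\kappa\delta_k$. Apply (6.1) to $z$ and $x_*$, with $\lambda=-\min(\mathrm{dist}(j,\cdot),R)$. We obtain

$$|z_j-(x_*)_j|\le2\max\big(\delta_k/8,\ 2\kappa\delta_k\theta^{-R}\big)=\delta_k/4 .$$

This completes the induction.

A patch has at most $d^{R+1}$ variables, so the cost of its enumeration depends only on $d$ and $\kappa$. Since $\|F(x_k)\|_\infty\le\kappa\delta_k$, it suffices to perform $\lceil\log_4(\kappa/\varepsilon)\rceil$ iterations. □

**Sum-Norm Patch Algorithm.** One iteration visits $i=1,\dots,n$ in turn. Let $x$ be the current point and $\rho_i=|F_i(x)|$. If $\rho_i>0$, find by enumeration a step $s$ such that

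$$\|F(x+s)-F(x)+F_i(x)e_i\|_1\le\rho_i/4, \tag{6.2}$$

and replace $x$ by $x+s$. The step is supported on the variables at distance less than $R$ from $i$. Its entries are multiples of $\rho_i/\lceil4\kappa d^R\rceil$, and $\|s\|_\infty\le\rho_i$.

THEOREM 6.2. *Let $F$ be $d$-sparse and satisfy (H$_1$). From any $x_0$ the algorithm is well defined, and $\|F(x_{k+1})\|_1\le\|F(x_k)\|_1/3$. It reduces the residual by the factor $\varepsilon$ in $C(d,\kappa)\,n\log(1/\varepsilon)$ operations.*

*Proof.* Let $z=G(F(x)-F_i(x)e_i)$, so that $\|z-x\|_1\le\rho_i$. Apply (6.1) with $\lambda=\min(\mathrm{dist}(i,\cdot),R)$. The entries of $z-x$ at distance at least $R$ from $i$ have total modulus at most $2\rho_i\theta^{-R}\le\rho_i/(8\kappa)$. Discard them.

At most $d^R$ entries remain. Rounding them changes the step by at most $\rho_i/(8\kappa)$ in the $\ell_1$ norm. The resulting $s$ satisfies (6.2). The number of candidate steps, and the number of equations needed to test (6.2), depend only on $d$ and $\kappa$.

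Let $w^{(i)}$ be the vector inside the norm in (6.2), with $w^{(i)}=0$ if $\rho_i=0$. When equation $i$ is visited, its value is $F_i(x_k)+\sum_{l<i}w^{(l)}_i$. Hence

$$\sum_i\rho_i\le\|F(x_k)\|_1+\tfrac14\sum_i\rho_i .$$

At the end of the iteration its value is $\sum_{l\ge i}w^{(l)}_i$. Therefore $\|F(x_{k+1})\|_1\le\frac14\sum_i\rho_i\le\frac13\|F(x_k)\|_1$. □

For fixed $d$, both proofs give $C(d,\kappa)=2^{2^{O(\kappa\log\kappa)}}$. The classical bisection adversary shows that the dependence on $n$ and $\varepsilon$ cannot be improved.

PROPOSITION 6.1. *Let $p\in\{1,\infty\}$ and $\kappa\ge3$. Suppose that a deterministic algorithm reduces $\|F\|_p$ by the factor $\varepsilon$ on all continuously differentiable diagonal systems satisfying (H$_p$). In the worst case it makes at least $n\log_{16}(3/(32\varepsilon))$ evaluations of single equations, even if derivatives are returned as well.*

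*Proof.* Take $x_0=0$ and $F_i(x)=\phi_i(x_i)$. For each $i$ we maintain an interval $(m-h,m+h)$ that contains no earlier evaluation point and on which $\phi_i(t)=2(t-m)$. Initially $\phi_i(t)=2(t-1)$ and $m=h=1$. Fix a smooth $\psi$ supported in $(-1,1)$, equal to one on $[-1/4,1/4]$, with $|\psi'|\le2$.

When $\phi_i$ is queried at $t$, choose $m'=m\pm h/8$ with $|t-m'|\ge h/8$. Subtract $2(m'-m)\psi((\cdot-m)/h)$ from $\phi_i$, answer the query, and replace $(m,h)$ by $(m',h/16)$. Earlier answers remain valid, and all slopes stay in $[3/2,5/2]$.

Treat the output as one more query. If equation $i$ was evaluated $N_i$ times, its final residual is at least $\frac3{16}16^{-N_i}$, while its initial residual is 2. By convexity, $\varepsilon\ge\frac3{32}16^{-\sum_iN_i/n}$. □

The next result covers the mixed polyhedral norms recommended in [7], and arbitrary normalized absolute norms on meshes.

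COROLLARY 6.1. *In each of the following cases, $O(n\log(n/\varepsilon))$ operations reduce $\|F\|_a$ by the factor $\varepsilon$.*

*i) (H) holds with both norms equal to $\alpha\|\cdot\|_1+(1-\alpha)\|\cdot\|_\infty$, where $0\le\alpha\le1$. The constant depends only on $d$ and $\kappa$.*

*ii) (H) holds in two normalized absolute norms, and at most $g(l)$ nodes lie at distance $l$ from any node, where $g(l)^{1/l}\to1$. The constant depends only on $d$, $\kappa$ and $g$.*

We first record a standard localization device (compare Lindner and Seidel (2014)[14]).

LEMMA 6.2. *Let $J$ have the sparsity pattern of the graph, let $\|v\|_\infty=v_j=1$, and let $T$ be a positive integer. There is a vector $w$, supported at distance less than $T$ from $j$, with $w_j=1$ and $\|Jw\|_\infty\le\|Jv\|_\infty+\|J\|_\infty/T$.*

*Proof.* Define $\chi=\max(0,1-\mathrm{dist}(j,\cdot)/T)$ on all nodes, and put $w_l=\chi_lv_l$. Then $(Jw)_i=\chi_i(Jv)_i+\sum_lJ_{il}(\chi_l-\chi_i)v_l$, and $|\chi_l-\chi_i|\le1/T$ on edges. □

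*Proof of Corollary 6.1.* In both cases the entries of $J=F'(x)$ are bounded by $\kappa$, so $\|J\|_1$ and $\|J\|_\infty$ are at most $d\kappa$. It suffices to bound $\|J^{-1}\|_1$ or $\|J^{-1}\|_\infty$ by a constant. We can then scale $F$ and apply Theorem 6.1 or 6.2 with $\varepsilon/n$.

Case i) Let $T=\lceil4d\kappa\rceil$ and $m=d^{T+1}$. If $\alpha>1/m$, then $\|J^{-1}\|_1\le m$. Otherwise take $v$ and $w$ as in Lemma 6.2. The vector $Jw$ has at most $m$ nonzeros, so

$$1\le\|w\|_b\le\|Jw\|_a\le2\|Jw\|_\infty\le2\|Jv\|_\infty+\tfrac12 .$$

Hence $\|J^{-1}\|_\infty\le4$.

Case ii) Apply Lemma 6.1 with $\lambda=\min(\mathrm{dist}(i,\cdot),T)$, and let $T\to\infty$. This gives $|(J^{-1})_{ji}|\le2\theta^{-\mathrm{dist}(i,j)}$. Hence $\|J^{-1}\|_\infty\le2\sum_lg(l)\theta^{-l}<\infty$. □

**7. Verification of the Hypothesis.** Hypothesis (H) concerns all of $\mathbb R^n$, so one would like to be able to check it. Testing nonsingularity over a family of matrices is NP-hard in general (Poljak and Rohn (1993)[17]). In this section we show that, for sparse systems, the difficulty depends on the norm.

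A *rational system of degree $D$* has equations that are quotients of polynomials of degree at most $D$. The coefficients are rational, and the denominators have no real zeros. We take $\kappa$ to be an integer.

We use the following theorem of Renegar (1992)[19]. Feasibility of $s$ polynomial inequalities of degree at most $D'\ge2$ in $m$ real variables can be decided in $(sD')^{O(m)}$ operations. The bit cost has the same form, up to a factor polynomial in the length of the coefficients.

THEOREM 7.1. *Fix $d$, $D$ and $p\in\{1,\infty\}$. For $d$-sparse rational systems of degree $D$ there is a test, using $n\,2^{2^{O(\kappa)}}$ operations, that accepts whenever (H$_p$) holds. If the test accepts, then $2F$ satisfies (H$_p$) with constant $2\kappa$.*

*Proof.* Let $p=\infty$. First check, row by row, that $\|F'(x)\|_\infty\le\kappa$ for all $x$. Then check, for each $j$, that there is no pair $(x,w)$ such that $w$ is supported at distance less than $2\kappa$ from $j$, $w_j=1$, and $\|F'(x)w\|_\infty<1$.

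After denominators are cleared, each check involves $d^{O(\kappa)}$ variables and inequalities of bounded degree. Renegar's theorem gives the stated cost.

All checks succeed under (H$_\infty$). Conversely, if they succeed, Lemma 6.2 with $T=2\kappa$ gives $\|F'(x)v\|_\infty\ge\|v\|_\infty/2$ for all $x$ and $v$. Hadamard's theorem then applies to $2F$. For $p=1$, run the same checks on the transpose of $F'(x)$. □

For the negative result we use two further theorems.

* (Feige (1998)[9].) Consider 3CNF formulas in which every variable occurs in five clauses. There is $\mu>0$ such that it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\mu$ of the clauses.
* (Alon (2021)[1].) For every large $m$, one can construct in polynomial time a 4-regular graph on $m$ vertices whose random walk matrix $P$ has Euclidean norm at most $7/8$ on the vectors of mean zero.

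THEOREM 7.2. *There are $d$ and $D$ for which the following statements hold. Consider the problem of distinguishing $d$-sparse rational systems of degree $D$ that satisfy (H$_p$) from those that are not injective.*

*i) For every $1<p<\infty$ there is a fixed $\kappa$ for which the problem is NP-hard.*

*ii) Let $p\in\{1,\infty\}$, with $\kappa$ part of the input. Under the exponential time hypothesis (Impagliazzo and Paturi (2001)[11]), the problem cannot be solved in time $2^{2^{o(\kappa)}}$ times a polynomial in the input length.*

*Proof.* Take a formula as above with $m$ clauses, and identify the clauses with the vertices of the expander. Introduce an unknown $y_j$ for each Boolean variable and an unknown $z_l$ for each clause. Let $\tau_{lj}=\pm1$ be the sign of variable $j$ in clause $l$. For a rational $\eta\in(0,1/2]$, to be chosen below, put

$$\phi(t)=\frac{t}{1+t^2},\qquad W_l(y)=(1+\eta)\Big[1-\prod_{j\in l}\big(\tfrac12-\tau_{lj}\phi(y_j)\big)\Big].$$

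Then $0\le W_l\le1+\eta$. Let the system $\Phi$ have the components

$$y_j\qquad\text{and}\qquad 2z_l-(Pz)_l-W_l(y)\phi(z_l).$$

Its sparsity, its degree and the entries of its Jacobian are bounded by absolute constants.

Suppose that the formula is satisfied by an assignment $y$ with entries $\pm1$. Then $W_l(y)=1+\eta$ for all $l$. Hence $\Phi(y,0)=\Phi(y,\sqrt\eta\,\mathbf 1)$, and $\Phi$ is not injective.

Suppose instead that every assignment violates at least $\mu m$ clauses. Fix $(y,z)$, and call variable $j$ true when $y_j>0$. Each violated clause has $W_l\le\frac78(1+\eta)$. The Jacobian of $\Phi$ is block triangular, with diagonal blocks $I$ and

$$I+\Delta-P-\eta I,\qquad \Delta=\mathrm{diag}\big(1+\eta-W_l(y)\phi'(z_l)\big).$$

Since $\phi'\le1$, we have $\Delta\ge0$, and $\Delta_{ll}\ge1/8$ on violated clauses. Let $U=(I+\Delta)^{-1}$.

Consider a Euclidean unit vector $v$ whose component along $\mathbf 1$ has length $a$. Then

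$$\|UPv\|_2\le\min\Big\{\sqrt{a^2+\tfrac{49}{64}(1-a^2)},\ \ a\sqrt{1-\tfrac{17}{81}\mu}+\sqrt{1-a^2}\Big\}.$$

The right side is continuous in $a$ and less than one on $[0,1]$. Hence $\|UP\|_2\le\omega$ for an absolute constant $\omega<1$. Also $\|UP\|_1\le1$ and $\|UP\|_\infty\le1$.

For $1<p<\infty$, the Riesz–Thorin theorem gives $\|UP\|_p\le\omega_p<1$, with $\omega_p$ depending only on $p$. For $p\in\{1,\infty\}$, we have $\|(UP)^t\|_p\le\min(1,\sqrt m\,\omega^t)$. Therefore

$$\|(I+\Delta-P)^{-1}\|_p=\Big\|\sum_{t\ge0}(UP)^tU\Big\|_p\le\beta .$$

Here the integer $\beta$ depends only on $p$ if $1<p<\infty$, and $\beta=O(\log m)$ otherwise. In neither case does it depend on $\eta$, $y$ or $z$.

Choose $\eta=1/(2\beta)$. The inverse of the second diagonal block then has norm at most $2\beta$, and so $\|(\Phi')^{-1}\|_p\le C\beta$ everywhere. By Hadamard's theorem, $F=C\beta\,\Phi$ satisfies (H$_p$) with $\kappa=O(\beta)$. This proves i).

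In case ii) we have $\kappa=O(\log m)$. An algorithm with the stated cost would solve an NP-hard problem in time $2^{m^{o(1)}}$, contrary to the exponential time hypothesis. □

**8. Summary and Concluding Remarks.** For sparse bi-Lipschitz systems, the cost of the global phase can be bounded without a Lipschitz constant for the Jacobian. With a bound on the variation of the gradients, a sequential linear programming algorithm has expected cost polynomial in $n$, $\kappa$ and $V$ for fixed $d$. In the $\ell_1$ and $\ell_\infty$ norms, the bi-Lipschitz hypothesis alone gives the optimal order $n\log(1/\varepsilon)$ for fixed $d$ and $\kappa$. Together with Section 7, this supports the preference for polyhedral norms in [6] and [7] for a reason beyond the sparsity of the subproblem.

These are complexity results, and the constants are far too large for the algorithms to be used as stated. The hypothesis is global, and its constants must be known. The algorithms differ from that of [7], for which we claim no such bounds.

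Theorem 7.2 concerns verifying (H), and it does not show that solving is hard once (H) is granted. We leave two questions open. Can the cost in Theorem 6.1 be made polynomial in $\kappa$ without a bound on the variation? Does Theorem 6.1 have an analogue in the Euclidean norm on arbitrary sparse graphs?

**References**

[1] N. Alon, Explicit expanders of every degree and size, *Combinatorica* 41 (2021).

[2] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[3] C. Beltrán and L. M. Pardo, Smale's 17th problem: average polynomial time to compute affine and projective solutions, *J. Amer. Math. Soc.* 22 (2009).

[4] J.-M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, *Comm. Math. Phys.* 34 (1973).

[5] S. Demko, W. F. Moss and P. W. Smith, Decay rates for inverses of band matrices, *Math. Comp.* 43 (1984).

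[6] I. S. Duff, J. Nocedal and J. K. Reid, The use of linear programming for the solution of sparse sets of nonlinear equations, *SIAM J. Sci. Statist. Comput.* 8 (1987).

[7] M. El Hallabi, report introducing the Inexact Trust-Region Algorithm (ITRA) for nonlinear systems, Rice University.

[8] M. El Hallabi and R. A. Tapia, A global convergence theory for arbitrary norm trust-region methods for nonlinear equations, technical report, Rice University, 1993.

[9] U. Feige, A threshold of ln n for approximating set cover, *J. ACM* 45 (1998).

[10] T. Fujisawa and E. S. Kuh, Piecewise-linear theory of nonlinear networks, *SIAM J. Appl. Math.* 22 (1972).

[11] R. Impagliazzo and R. Paturi, On the complexity of k-SAT, *J. Comput. System Sci.* 62 (2001).

[12] J. Katzenelson, An algorithm for solving nonlinear resistor networks, *Bell System Tech. J.* 44 (1965).

[13] J. A. Kelner and D. A. Spielman, A randomized polynomial-time simplex algorithm for linear programming, *Proc. 38th ACM STOC*, 2006.

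[14] M. Lindner and M. Seidel, An affirmative answer to a core issue on limit operators, *J. Funct. Anal.* 267 (2014).

[15] Yu. Nesterov, Modified Gauss–Newton scheme with worst case guarantees for global performance, *Optim. Methods Softw.* 22 (2007).

[16] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[17] S. Poljak and J. Rohn, Checking robust nonsingularity is NP-hard, *Math. Control Signals Systems* 6 (1993).

[18] B. Polyak and A. Tremba, Solving underdetermined nonlinear equations by Newton-like method, arXiv:1703.07810, 2017.

[19] J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Part I, *J. Symbolic Comput.* 13 (1992).

[20] S. Shin, M. Anitescu and V. M. Zavala, Exponential decay of sensitivity in graph-structured nonlinear programs, *SIAM J. Optim.* 32 (2022).

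[21] J. Špakula and J. Zhang, Quasi-locality and Property A, *J. Funct. Anal.* 278 (2020).

[22] Q. Sun, Localized nonlinear functional equations and two sampling problems in signal processing, *Adv. Comput. Math.* 40 (2014).

[23] D. Weitz, Counting independent sets up to the tree threshold, *Proc. 38th ACM STOC*, 2006.

[24] N. Yudin and A. Gasnikov, Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355, 2026.
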